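# Statistical Query Hardness of Noisy Multiclass Linear Classification via Pairwise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Multiclass Linear Classification (MLC) under Random Classification Noise (RCN), with no assumption on the marginal distribution. Diakonikolas, Ma, Ren and Tzamos showed that this problem has super-polynomial Statistical Query (SQ) complexity, already for three labels and a known noise matrix of constant separation. Their proof rests on Gaussian moment matching and the hidden-direction framework. We give a short proof that uses only counting modulo an integer and Markov's inequality. For three labels in dimension $d$, it gives the lower bound $d^{\tilde\Omega(\log d/\epsilon^2)}$ for reaching error $\mathrm{opt}+\epsilon$. The same construction recovers their results for more labels, which rule out constant-factor approximation and any noticeable advantage over random guessing.

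## 1 Introduction

Vectors $w_1,\dots,w_k\in\mathbb R^d$ define the multiclass linear classifier $f(x)=\arg\max_{i\in[k]}w_i\cdot x$, with ties going to the smallest index. Multiclass Linear Classification (MLC) is the problem of learning such a function from random examples. With clean labels, linear programming solves it. With two labels, it remains solvable in polynomial time under the Random Classification Noise (RCN) of [AL88], by [BFKV98]. We consider the multiclass version of this noise model.

**Definition 1.1 (MLC with RCN).** Let $H$ be a known row-stochastic $k\times k$ matrix. Its *separation* is $\min_{i\ne j}(H_{ii}-H_{ij})$. An *instance* with noise $H$ is a distribution $D$ on $\mathbb R^d\times[k]$ such that $\Pr[y=j\mid x]=H_{f^*(x)j}$ for some multiclass linear classifier $f^*$. The learner may output any hypothesis $h:\mathbb R^d\to[k]$. Its error is $\mathrm{err}_D(h)=\Pr_D[h(x)\ne y]$, and $\mathrm{opt}$ is the least error of a multiclass linear classifier.

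Diakonikolas, Ma, Ren and Tzamos [DMRT25] discovered that a third label makes this problem hard in the Statistical Query (SQ) model of [Kea98]. Later work gave efficient algorithms under Gaussian marginals [DIM26], but we know of no other proof of the lower bound.

The proof in [DMRT25] follows the hidden-direction framework of [DKS17]. It uses moment and $\chi^2$ estimates for discretized Gaussians [NT22], a correlation lemma for approximately matching moments [DK22], a packing of the sphere, and the SQ-dimension theorem [FGR+17]. We replace all of these by a direct calculation with two examples. The first result concerns optimal error.

**Theorem 1.2 (Informal Statement of Theorem 6.2).** *For a fixed $3\times3$ noise matrix of separation $0.1$, reaching error $\mathrm{opt}+\epsilon$ has SQ complexity $d^{\tilde\Omega(\log d/\epsilon^2)}$. This holds for examples whose coordinates are integers with $\mathrm{poly}(\log d/\epsilon)$ bits.*

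With more labels, far weaker guarantees are also out of reach.

**Theorem 1.3 (Informal Statement of Corollaries 6.5 and 6.6).** *With $O(C)$ labels and separation $\Omega(1/C)$, error $C\cdot\mathrm{opt}$ is SQ-hard to reach. With $k\ge3$ labels and separation $1/\mathrm{poly}(d)$, so is error $1-1/k-1/\mathrm{poly}(d)$, even when $\mathrm{opt}=O(1/k)$.*

**Remark 1.4 (Comparison of Exponents).** Theorem 6.1 of [DMRT25] is stated with the bound $d^{\tilde\Omega(\log^{1.98}d/\epsilon^{1.98})}$. Its proof obtains $\exp(\Omega(N^{0.99}))$ with $\log d=\Theta(\epsilon\sqrt N\log N)$. This equals $d^{\tilde\Omega(\log^{0.98}d/\epsilon^{1.98})}$, and the extra factor $\log d$ enters in the final change of base.

Theorem 1.2 improves on the bound that this proof yields, and it implies the stated bound when $d^{-1/10}\le\epsilon\le\log^{-49}d$. The statement as printed, which does not limit the precision of the examples, is also true. Proposition 6.3 proves it for every $\epsilon<1/5$ by a separate short argument. That argument uses very long numbers and says nothing specific about noise, so the substance lies in Theorem 1.2.

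## 2 Technical Overview

We keep the following design from [DMRT25]. The last row of $H$ is the average of the others. Classes $1,\dots,k-1$ are told apart by small shifts inside a window, an idea they adapt from [NT22], and everything outside the window has class $k$. The Veronese map turns a polynomial classifier into a linear one.

What changes is the object being shifted. An example consists of a random $z\in\{0,1\}^n$ and the number
$$b=a\cdot z+c\pmod p,$$
where $a$ is a secret vector and $c\in[k]$ is the true class. The integer $a\cdot z$ typically wraps around the modulus only $O(\sqrt n)$ times. Hence a polynomial of degree $O(m)$ can recover $c$ on about an $m/\sqrt n$ fraction of the examples. We can afford $m\approx\log d$, and so $n\approx(\log d/\epsilon)^2$. Encrypting the label in the example goes back to [KV94]. Decoding a modular equation with few wrap-arounds by a polynomial is the idea behind the lattice-based hardness results of [Tie23, DKMR22].

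For the lower bound, we use the classical fact that random subset sums modulo $p$ are pairwise independent [CW79, IN96]. The one obstacle is that the shift $c$ depends on the secret, through the window. Our observation is that, as a single coordinate of $a$ varies, $c$ changes at most twice. The shift therefore leaves at most $3k$ of the $p$ residues uncovered, and two examples still look independent. The usual second-moment argument [BFJ+94, FGR+17], which we include, then gives a lower bound of $2^{\Omega(n)}$.

## 3 Preliminaries

**Notation.** Logarithms are in base $2$, and $\tilde\Omega$ hides factors polylogarithmic in its argument. An *interval* is a set of consecutive integers. We write $H_i$ for the $i$th row of $H$, viewed as a distribution on $[k]$, and $D[g]$ for the expectation of $g$ under $D$. The *distance* between two distributions is their total variation distance. If the separation is nonnegative, then $f^*$ predicts a most likely label at every point, so $\mathrm{opt}=\mathrm{err}_D(f^*)$.

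**Basics of the SQ Model.** An SQ algorithm sees the distribution only through approximate expectations.

**Definition 3.1 (SQ Algorithm).** A query is a function $g:\mathbb R^d\times[k]\to[-1,1]$ together with a tolerance $\tau>0$. A valid oracle for $D$ returns a number within $\tau$ of $D[g]$. An algorithm, possibly adaptive and randomized, is *$Q$-bounded* if it always makes at most $Q$ queries, each of tolerance at least $1/Q$. It *learns to error $\alpha$* if, for every instance and valid oracle, its output has error at most $\alpha$ with probability at least $1/2$.

Thus, if no $Q$-bounded learner exists, every learner needs more than $Q$ queries or a query of tolerance below $1/Q$.

**Organization.** Section 4 reduces the lower bound to a statement about two examples. Section 5 builds the hard distributions and proves that statement. Section 6 sets the parameters.

## 4 From Testing with Two Examples to Learning

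Let $(D_a)$ be a finite family of distributions on $\mathbb R^d\times[k]$, with $a$ chosen uniformly. Let $D_0$ be a reference distribution.

**Definition 4.1 (Hidden Family).** The family is *$\delta$-hidden* if $\mathbf E_a[D_a\otimes D_a]$ is within distance $\delta$ of $D_0\otimes D_0$.

In words, two examples drawn with the same random secret cannot be told apart from two reference examples.

**Lemma 4.2.** *Suppose that the family is $\delta$-hidden and that every hypothesis has error at least $\alpha$ under $D_0$. Let $\mathcal A$ be $Q$-bounded, with $Q\ge1$. Then there are valid oracles for the $D_a$ with the following property. If $\pi(a)$ is the probability that $\mathcal A$, run on $D_a$, achieves error below $\alpha-1/Q$, then $\mathbf E_a\,\pi(a)\le16Q^3\delta$.*

*Proof.* Fix a query $g$ and put $\bar g=g-D_0[g]$. The function $\bar g(x,y)\bar g(x',y')$ takes values in $[-4,4]$ and has mean zero under $D_0\otimes D_0$. Its mean under $D_a\otimes D_a$ is $(D_a[g]-D_0[g])^2$. Hence $\mathbf E_a(D_a[g]-D_0[g])^2\le8\delta$, and Markov's inequality gives
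$$\Pr_a\big[\,|D_a[g]-D_0[g]|>1/Q\,\big]\le8Q^2\delta.\tag{1}$$

Let the oracle for $D_a$ answer $D_0[g]$ whenever this is within $1/Q$ of $D_a[g]$, and answer $D_a[g]$ otherwise. Fix the coins of $\mathcal A$ and run it with the answers $D_0[g]$. This produces at most $Q$ queries and a hypothesis $h$, none of which depends on $a$.

Apply (1) to these queries and to $\mathbf 1[h(x)\ne y]$, at most $2Q$ functions in all. Except for a $16Q^3\delta$ fraction of the secrets, the run on $D_a$ is the same run, and $\mathrm{err}_{D_a}(h)\ge\mathrm{err}_{D_0}(h)-1/Q\ge\alpha-1/Q$. Now average over the coins. ∎

## 5 Hardness of Testing with Two Examples

Fix $k\ge3$ and $0<\zeta\le0.1$, and put $\beta=\zeta+(1-\zeta)/k\le0.4$. Define $H=H(k,\zeta)$ as follows. For $j<k$, the row $H_j$ puts mass $1-\beta$ on $j$ and mass $\beta$ on $k$. The last row is the average of the others:
$$H_k=(\beta-\zeta,\ \dots,\ \beta-\zeta,\ \beta).$$
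The separation is $\min(1-2\beta,\zeta)=\zeta$. Up to parametrization, these are the matrices of [DMRT25]. In particular,
$$H(3,0.1)=\begin{pmatrix}0.6&0&0.4\\0&0.6&0.4\\0.3&0.3&0.4\end{pmatrix}.$$

**Construction of Hard Distributions.** Let $m,n\ge1$ be integers with $(n+2)^{2m+2}\le d$. Let $p=k2^n+1$, which need not be prime, and let $R=\{-\frac{p-1}2,\dots,\frac{p-1}2\}$. Fix an interval $I$ of $mp$ integers, called the *window*.

**Definition 5.1 (Hard Distributions).** For $a\in R^n$, draw $(x,y)\sim D_a$ as follows.

1. Draw $z\in\{0,1\}^n$ and $j\in[k-1]$ uniformly and independently, and draw $y\sim H_j$.
2. Set $c=j$ if $a\cdot z\in I$, and $c=k$ otherwise. Here $a\cdot z$ is computed over the integers.
3. Let $b$ be the element of $R$ with $b\equiv a\cdot z+c\pmod p$.
4. Let $x=(1,z,b)^{\otimes(2m+2)}$, padded with zeros to length $d$.

The reference distribution $D_0$ is the same, except that $b$ is uniform in $R$ and independent of $(z,j,y)$. We write $\rho(a)=\Pr_z[a\cdot z\in I]$.

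Under $D_0$, the label has law $H_k$ and is independent of $x$. So every hypothesis has error at least $1-\beta$. Under $D_a$, a linear classifier does better.

**Lemma 5.2.** *Each $D_a$ is an instance with noise $H$, and $\mathrm{opt}=1-\beta-(1-2\beta)\rho(a)$.*

*Proof.* Put $u=b-a\cdot z$, so that $u\equiv c\pmod p$. If $c<k$, then $u$ lies in the interval $R-I$, which has fewer than $(m+1)p$ elements. Define
$$P_i=-\prod_{\substack{v\in R-I\\ v\equiv i\ (\mathrm{mod}\ p)}}(u-v)^2\quad(i<k),\qquad P_k=-\tfrac12 .$$
These are polynomials in $(z,b)$ of degree at most $2m+2$, hence linear functions of $x$. For $i<k$, we have $P_i=0$ if $c=i$, and $P_i\le-1$ otherwise. So the linear classifier $f^*=\arg\max_iP_i$ outputs $c$.

Now condition on $x$. If $c<k$, then $j=c$ and $y\sim H_c$. If $c=k$, then $x$ is a function of $z$ alone, so $j$ is still uniform and $y\sim H_k$. Thus $D_a$ has noise $H$, and $\mathrm{opt}=\rho(a)\beta+(1-\rho(a))(1-\beta)$. ∎

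The next lemma is the heart of the proof.

**Lemma 5.3.** *The family $(D_a)_{a\in R^n}$ is $8(3/4)^n$-hidden.*

*Proof.* Condition on the outcomes $(z,j,y)$ and $(z',j',y')$ of Step 1 for the two examples. They are independent of $a$ and have the same law under $D_0$. It remains to compare $(b,b')$ with a uniform pair.

Except with probability at most $2(3/4)^n$, there are coordinates $i$ and $\ell$ with $(z_i,z'_i)=(1,0)$ and $(z_\ell,z'_\ell)=(0,1)$. Condition also on all the other coordinates of $a$. Then $b$ depends only on $a_i$, and $b'$ only on $a_\ell$, so they are independent.

We have $a\cdot z=s+a_i$ for a fixed integer $s$. Since $I$ is an interval, the range $R$ of $a_i$ splits into at most three intervals on which $c$ is constant. An interval shifted by $c\le k$ still covers all but at most $k$ of its own points. Hence $a_i+c$ takes at least $p-3k$ values in $R$.

It follows that $b\equiv s+a_i+c$ takes at least $p-3k$ values, each with probability at least $1/p$. So $b$ is within distance $3k/p$ of uniform, and so is $b'$. The total distance is at most $2(3/4)^n+6k/p\le8(3/4)^n$. ∎

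It remains to place the window.

**Lemma 5.4.** *Let $L\ge1$ be an integer and let $\eta\in(0,1)$. If $n\le\eta(Lm)^2$, then some window satisfies $\mathbf E_a\,\rho(a)\ge(1-\eta/2)/L$.*

*Proof.* The terms $a_iz_i$ are independent with mean zero, so $\mathbf E_{a,z}(a\cdot z)^2\le np^2/8$. By Markov's inequality, $|a\cdot z|<Lmp/2$ with probability at least $1-\eta/2$. Cover this range by $L$ intervals of $mp$ integers, and take the most likely one. ∎

## 6 Hardness of Multiclass Linear Classification Under RCN

One choice of parameters serves both for three labels and for many.

**Theorem 6.1.** *Fix $k\ge3$ and $\eta\in(0,1)$, and let $d$ be sufficiently large. Let $1\le L\le d^{1/10}$ be an integer and put $\Lambda=L\log d$. There is $Q=2^{\Omega(\Lambda^2/\log^2\Lambda)}$ such that the following holds for every $\zeta\in(0,0.1]$.*

*For every $Q$-bounded algorithm, there are an instance on $\mathbb R^d$ with noise $H(k,\zeta)$ and a valid oracle such that*
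$$\beta\le\mathrm{opt}\le1-\beta-(1-2\beta)\frac{1-\eta}{L},$$
*while the output has error at least $1-\beta-1/Q$ with probability greater than $1/2$. The examples have integer coordinates with $O(\Lambda^3)$ bits. The implied constants and the threshold on $d$ depend only on $k$ and $\eta$.*

*Proof.* Set
$$m=\Big\lfloor\frac{\log d}{8\log\Lambda}\Big\rfloor,\qquad n=\lfloor\eta(Lm)^2\rfloor,\qquad Q=2^{n/10}.$$
For large $d$ we have $\Lambda\le d^{1/8}$, so $m\ge1$ and $n=\Theta(\Lambda^2/\log^2\Lambda)$. Also $n+2\le\Lambda^2$, so $(n+2)^{2m+2}\le\Lambda^{8m}\le d$, as the construction requires. The coordinates of $x$ have absolute value at most $p^{2m+2}=2^{O(\Lambda^3)}$.

Take the window from Lemma 5.4. Since $(3/4)^n\le Q^{-4}$, Lemmas 4.2 and 5.3 with $\alpha=1-\beta$ give $\mathbf E_a\,\pi(a)\le128/Q$. Since $\Lambda\ge\max(L,\log d)$, we have $Q\ge512L/\eta$ for large $d$. Therefore
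$$\mathbf E_a[\rho(a)-2\pi(a)]\ \ge\ \frac{1-\eta/2}{L}-\frac{256}{Q}\ \ge\ \frac{1-\eta}{L}.$$
Choose $a$ attaining at least this average. Then $\rho(a)\ge(1-\eta)/L$, and $\pi(a)<1/2$ because $\rho(a)\le1$. Lemma 5.2 gives the bounds on $\mathrm{opt}$. ∎

**Hardness of Reaching Optimal Error.** We first specialize to three labels.

**Theorem 6.2.** *Fix $\epsilon_0\in(0,1/5)$. Let $d$ be sufficiently large and let $d^{-1/10}\le\epsilon\le\epsilon_0$. Every SQ algorithm that learns MLC on $\mathbb R^d$ with noise $H(3,0.1)$ to error $\mathrm{opt}+\epsilon$ needs (a) more than $Q$ queries, or (b) a query of tolerance below $1/Q$, where*
$$Q=d^{\,\Omega\left(\frac{\log d}{\epsilon^2\log^2(\log d/\epsilon)}\right)}.$$
*This holds even if all coordinates are integers with $O((\log d/\epsilon)^3)$ bits.*

*Proof.* Apply Theorem 6.1 with $k=3$, $\zeta=0.1$, $\eta=(1-5\epsilon_0)/2$ and $L=\lfloor\epsilon_0/\epsilon\rfloor=\Theta(1/\epsilon)$. Here $1-2\beta=1/5$, and $Q>5L/\eta$ for large $d$. With probability greater than $1/2$, the error of a $Q$-bounded algorithm exceeds $\mathrm{opt}$ by at least
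$$\frac{1-\eta}{5L}-\frac1Q=\frac{\epsilon_0}{L}+\frac{\eta}{5L}-\frac1Q>\epsilon.\qquad∎$$

The limit $1/5$ is sharp for this matrix, since the constant hypothesis $3$ has error $0.6$ and $\mathrm{opt}\ge0.4$. (The proof in [DMRT25] uses the same matrix and takes $\epsilon$ to be a small constant.)

If the precision is unrestricted, then $Q$ may be replaced by any number, including the bound printed in [DMRT25, Theorem 6.1]. The proof is in Appendix A.1.

**Proposition 6.3 (Unrestricted Precision).** *For every $d\ge2$, $\epsilon\in(0,1/5)$ and $Q\ge1$, no $Q$-bounded algorithm learns MLC on $\mathbb R^d$ with noise $H(3,0.1)$ to error $\mathrm{opt}+\epsilon$.*

**Hardness of Weaker Error Guarantees.** Taking $L=1$ and $\eta$ small puts almost all examples inside the window. This gives [DMRT25, Theorem 6.2], with its exponent $\log^{0.99}d$ improved.

**Theorem 6.4.** *Fix $k\ge3$ and let $d$ be sufficiently large. There is $Q=d^{\Omega(\log d/(\log\log d)^2)}$ such that, for every $\zeta\in(0,0.1]$, no $Q$-bounded algorithm learns MLC on $\mathbb R^d$ with noise $H(k,\zeta)$ to error $1-1/k-\zeta-2/Q$. This holds even under the promise $1/k\le\mathrm{opt}\le1/k+\zeta+1/k^3$.*

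*Proof.* Apply Theorem 6.1 with $L=1$ and $\eta=1/k^3$. Then $\beta\le\mathrm{opt}\le\beta+\eta$, and the output has error at least $1-\beta-1/Q$ with probability greater than $1/2$. Now use $1/k\le\beta\le1/k+\zeta$. ∎

The next two statements follow by substitution, as shown in Appendix A.2. In both, $d$ is sufficiently large and $Q$ is as in Theorem 6.4.

**Corollary 6.5 (Approximate Learning).** *For every $C>1$, there is a noise matrix with $O(C)$ labels and separation $\Omega(1/C)$ for which no $Q$-bounded algorithm learns to error $C\cdot\mathrm{opt}$, even when $\mathrm{opt}=\Theta(1/C)$.*

**Corollary 6.6 (Beating a Random Guess).** *For every $k\ge3$ and $r>0$, there is a $k\times k$ noise matrix of separation $d^{-r}/2$ for which no $Q$-bounded algorithm learns to error $1-1/k-d^{-r}$, even when $\mathrm{opt}\le2/k$.*

## 7 Conclusion

The SQ hardness of MLC with RCN follows from two properties of random subset sums: they are pairwise independent modulo $p$, and they wrap around only $O(\sqrt n)$ times.

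We do not know whether, for constant $\epsilon$ and examples with $\mathrm{poly}(d)$ bits, the complexity can be as large as $d^{\log^{1.98}d}$. Gaussian moment matching seems unlikely to show this, since $\tilde O(m^2/\epsilon^2)$ matching moments already fool polynomial threshold functions of degree $m$ [DK26].

## Appendix A: Omitted Proofs from Section 6

### A.1 Proof of Proposition 6.3

We apply the description-length argument for thresholds, mentioned in [Fel17, Section 7.2], to a binary-search mistake tree in the sense of [Lit88]. We use Azuma's inequality: a sum of $T$ martingale differences, each bounded by $1$ in absolute value, is at most $-\gamma T$ with probability at most $e^{-\gamma^2T/2}$.

Put $\gamma=1/5-\epsilon>0$. For $\theta\in\{\pm1\}^T$, let $t_i=\sum_{\ell<i}\theta_\ell2^{-\ell}$. Then $t_{T+1}-t_i$ has sign $\theta_i$ for every $i\le T$. Let $D_\theta$ be the instance with $x$ uniform on the points $x_i=(t_i,1)$, $i\in[T]$, and with weights
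$$w_1=(-1,t_{T+1}),\qquad w_2=-w_1,\qquad w_3=0,$$
all padded with zeros. The class of $x_i$ is $1$ if $\theta_i=1$ and $2$ otherwise, so $\mathrm{opt}=0.4$.

Fix a hypothesis $h$ and let $\theta$ be uniform. Let $e_i\in[0,1]$ be the error probability of $h$ at $x_i$, which is a function of $\theta_1,\dots,\theta_i$. The point $x_i$ depends only on $\theta_1,\dots,\theta_{i-1}$. Averaged over $\theta_i$, its label has law $(0.3,0.3,0.4)$. Hence $\mathbf E[e_i\mid\theta_1,\dots,\theta_{i-1}]\ge0.6$, and Azuma's inequality gives
$$\Pr_\theta\big[\mathrm{err}_{D_\theta}(h)\le\mathrm{opt}+\epsilon\big]=\Pr_\theta\Big[\frac1T\sum_{i}e_i\le0.6-\gamma\Big]\le e^{-\gamma^2T/2}.$$

Let the oracle round each expectation toward zero to a multiple of $1/Q$. For fixed coins, a $Q$-bounded algorithm then has at most $(2Q+1)^Q$ possible outputs. Its success probability, averaged over $\theta$, is therefore at most $(2Q+1)^Qe^{-\gamma^2T/2}$. This is below $1/2$ for large $T$. ∎

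### A.2 Proofs of Corollaries 6.5 and 6.6

For Corollary 6.5, apply Theorem 6.4 with $k=\lceil4C\rceil\ge5$ and $\zeta=1/(10k)$. Then $1/k\le\mathrm{opt}\le1.2/k$, so $C\cdot\mathrm{opt}\le0.3$. On the other hand, $1-1/k-\zeta-2/Q\ge0.78-2/Q>0.3$ for large $d$. ∎

For Corollary 6.6, apply Theorem 6.4 with $\zeta=d^{-r}/2$. For large $d$, we have $\zeta\le0.1$, $\zeta+2/Q\le d^{-r}$ and $1/k+\zeta+1/k^3\le2/k$. ∎
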